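# Minimum-Effort Transfers, Trims and Turnpikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known turnpike theorems for mechanical systems with symmetry rely on strict dissipativity or hyperbolicity. We ask whether the trim manifold is still a turnpike if only the control effort is penalized, so that neither is available. We consider fully actuated systems with cyclic variables and block-diagonal mass and weight matrices. They are steered in time $T$ between two points of a branch of stable unforced trims, with free final angles. If a suitable first integral exists, optimal solutions stay within $O(1/T)$ of a geodesic of trims. This covers all sufficiently short transfers and needs no integrability. Longer transfers may instead excite shape oscillations whose amplitude does not decay with $T$. For one shape variable, and apart from degenerate cases, a Sturm–Liouville eigenvalue decides which of the two occurs near the branch. In the planar Kepler problem, let radial thrust have weight $1/\rho$ relative to transverse thrust. Then the circular orbits are a turnpike for all pairs of radii if and only if $\rho\le 8/7$.

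## 1 Introduction

Mechanical systems with cyclic variables admit motions in which the shape is frozen and the cyclic variables advance uniformly. These are the relative equilibria of geometric mechanics [1] and the trim primitives of motion planning [2]. They typically come in families parametrized by the momentum, such as the circular orbits of the Kepler problem. Passing from one member of a family to another is a basic control task.

Faulwasser, Flaßkamp, Ober-Blöbaum, Schaller and Worthmann [3] introduced manifold turnpikes for such systems. They showed that strict dissipativity with respect to the trim manifold and cost controllability bound the time that solutions of an optimal control problem (OCP) spend away from the manifold. Estimates of order $1/T$ appear for velocity turnpikes in [4] and in Trélat's linear turnpike theorem [5]. Exponential trim turnpikes are obtained by symmetry reduction in [6]; see [7] for a survey. These results use strict dissipativity or a hyperbolic optimality system. They do not cover the squared control effort alone, since free oscillations about a stable trim then cost nothing.

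For the Kepler problem with isotropic thrust cost, minimum-effort transfers have been studied by averaging, notably by Edelbaum [8], Marec and Vinh [9], and Bonnard and Caillau [10]; see also [11], and [12] for averaging in optimal control. The averaged problem is Riemannian. The slow spiral through circular orbits and its leading-order cost are classical in that setting. The computations there use the integrability of the Kepler flow.

This paper investigates when minimum-effort transfers between trims travel along trims. All results concern the original, non-averaged OCP of Section 2, which assumes full actuation, block-diagonal data and endpoints on a stable branch.

- A first integral satisfying one inequality yields the optimal cost up to $O(T^{-3})$ and a turnpike estimate of order $1/T$, in any dimension (Theorem 7).
- Near the branch, such an integral exists if a scalar Riccati inequality is solvable along a geodesic without conjugate points (Theorem 9). For short transfers the conclusion holds without state constraints (Corollary 10).
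- If the index form of a nonresonant shape mode takes negative values and a compactness condition holds, optimal solutions avoid the trim manifold for a fixed fraction of the horizon (Theorem 11).
- For planar central forces with stable circular orbits and isotropic thrust cost, a nondecreasing apsidal angle gives the turnpike for all radii (Proposition 13). For the Kepler problem we find the exact range of thrust weights for which this conclusion holds (Theorem 14).

Section 2 states the problem. Section 3 derives turnpikes from first integrals, and Section 4 analyzes shape oscillations. Section 5 treats central forces, and Section 6 lists what remains open.

**Notation:** Smooth means $C^\infty$. We write $\|\cdot\|$ for the Euclidean norm and $|z|_A^2\doteq z^\top Az$. Subscripts on scalar functions denote partial derivatives. The constants $c,C>0$ may change from line to line. They are independent of $T$ and of the solution considered.

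## 2 Transfers between stable trims

### 2.1 Reduced dynamics

Let $s\in S\subseteq\mathbb R^n$, with $S$ open, be the shape variables, and let $\theta\in(S^1)^k$ be the cyclic variables. The Lagrangian is
$$L=\tfrac12v_s^\top M_{11}(s)v_s+\tfrac12v_\theta^\top M_{22}(s)v_\theta-V(s),$$
with smooth data and positive definite $M_{11},M_{22}$. Put $p=M_{11}v_s$ and $\mu=M_{22}v_\theta$. The amended potential and the Hamiltonian are
$$U(s,\mu)=V(s)+\tfrac12\mu^\top M_{22}^{-1}(s)\mu,\qquad H=\tfrac12p^\top M_{11}^{-1}(s)p+U(s,\mu).$$
As in the Kepler example of [3], we leave $\theta(T)$ free. The state is therefore $x=(s,p,\mu)$. With the forces $u=(u_s,u_\theta)\in\mathbb R^{n+k}$ it obeys
$$\dot s=H_p,\qquad \dot p=-H_s+u_s,\qquad \dot\mu=u_\theta. \tag{H}$$
Let $X$ be the vector field of (H) for $u=0$, and let $DF\doteq(F_p,F_\mu)$. Along solutions,
$$\tfrac{d}{dt}F=XF+u^\top DF. \tag{1}$$

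### 2.2 Branches of stable trims

**Assumption 1.** There are an open connected set $\Omega\subseteq\mathbb R^k$ and a smooth map $\bar s:\Omega\to S$ such that $U_s=0$ and $K\doteq U_{ss}$ is positive definite at $(\bar s(\mu),\mu)$ for all $\mu\in\Omega$.

This assumption stands throughout. The states $\bar x(\mu)\doteq(\bar s(\mu),0,\mu)$ are stable unforced trims. They lie in the trim manifold of [3], which under full actuation is $\mathcal T=\{v_s=0\}$. We set
$$y\doteq s-\bar s(\mu),\qquad \xi\doteq(y,p),\qquad h\doteq H-U(\bar s(\mu),\mu).$$
The excess energy $h$ is a first integral of $X$. It is comparable to $\|\xi\|^2$ near compact parts of the branch.

### 2.3 The optimal control problem

Let $R(s)=\operatorname{diag}(R_1(s),R_2(s))$ be smooth and positive definite, with inverse $W=\operatorname{diag}(W_1,W_2)$. We equip $\Omega$ with the Riemannian metric $g(\mu)\doteq R_2(\bar s(\mu))$. For $R=\operatorname{diag}(M_{11},M_{22})^{-1}$ this is the inverse locked inertia tensor.

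Let $\gamma:[0,d]\to\Omega$, $d>0$, be a minimizing unit-speed geodesic. We call $\bar x(\gamma([0,d]))$ the *trim arc*. Let $\mathbb X$ be an open set containing it, possibly the whole state space. We consider
$$\boxed{\begin{aligned}&J_T^\star\doteq\inf_{u\in L^\infty([0,T],\mathbb R^{n+k})}J(u),\qquad J(u)\doteq\frac12\int_0^T|u|^2_{R(s)}\,dt,\\ &\text{subject to (H)},\quad x(t)\in\mathbb X,\quad x(0)=\bar x(\gamma(0)),\quad x(T)=\bar x(\gamma(d)).\end{aligned}}\tag{OCP}$$
An admissible solution is *near-optimal* if $J(u)\le J^\star_T+T^{-3}$. This includes all optimal solutions and avoids the question of their existence. Throughout, $\varepsilon\doteq d/T$.

**Definition 2 (Turnpike on the trim arc).** The trim arc is a *turnpike* of (OCP) if there is a constant $C$ such that, for all large $T$, every near-optimal solution satisfies
$$\|x(t)-\bar x(\gamma(\varepsilon t))\|\le C/T\qquad\forall t\in[0,T]. \tag{2}$$

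For the given endpoints, (2) implies the manifold turnpike property of [3]. Indeed, the set of times at which the distance to $\mathcal T$ exceeds a given positive number is empty for large $T$.

**Remark 3 (No strict dissipativity).** Small free oscillations about a stable trim are bounded, cost nothing and do not decay. Hence no locally bounded storage function gives strict dissipation with respect to $\mathcal T$ along all nearby trajectories. Moreover, the optimality system linearized at a trim with zero adjoint has purely imaginary spectrum.

## 3 Turnpikes from first integrals

### 3.1 Quasi-static transfers

We begin with an upper bound on the cost. Put $q(\sigma)\doteq\frac{d}{d\sigma}\bar s(\gamma(\sigma))$. Differentiating $U_s=0$ gives $U_{s\mu}\gamma'=-Kq$.

**Lemma 4.** For large $T$, we have $J_T^\star\le d^2/(2T)+CT^{-3}$.

*Proof.* Evaluate $M_{11}$ and $K$ at the trim with momentum $\gamma(\varepsilon t)$. Let $Y_0,Y_1$ solve $M_{11}\ddot Y+KY=0$ with
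$$Y_0(0)=0,\quad \dot Y_0(0)=-q(0),\qquad Y_1(T)=0,\quad\dot Y_1(T)=-q(d).$$
Their energies change at a relative rate $O(\varepsilon)$. So both solutions and their derivatives are bounded on $[0,T]$, uniformly in $T$.

Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Then $Y\doteq(1-\chi(t/T))Y_0+\chi(t/T)Y_1$ satisfies $M_{11}\ddot Y+KY=O(\varepsilon)$. The curve
$$\mu=\gamma(\varepsilon t),\qquad s=\bar s(\mu)+\varepsilon Y,\qquad p=M_{11}(s)\dot s$$
meets the boundary conditions and lies in $\mathbb X$ for large $T$. Its controls are $u_\theta=\varepsilon\gamma'$ and $u_s=\varepsilon(M_{11}\ddot Y+KY)+O(\varepsilon^2)=O(\varepsilon^2)$. Hence, for a smooth function $l$,
$$|u|^2_{R(s)}=\varepsilon^2+\varepsilon^3\,l(\varepsilon t)^\top Y+O(\varepsilon^4).$$
Substituting $Y=-K^{-1}M_{11}\ddot Y+O(\varepsilon)$ and integrating by parts gives $\int_0^Tl^\top Y\,dt=O(1)$. The claim follows. ∎

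### 3.2 Certificates

**Definition 5 (Certificate).** A pair of smooth functions $F,G:\mathbb X\to\mathbb R$ is a *certificate* if

1. $XF=0$, and $F(\bar x(\gamma(\sigma)))=\sigma$ for $\sigma\in[0,d]$;
2. $|DF|_W^2+2XG\le1$ on $\mathbb X$;
3. $|DG|_W\le C(1+|DF|_W)$ on $\mathbb X$;
4. near the trim arc, $F$ is even and $G$ is odd in $p$.

Condition 2 bounds the time average of $|DF|^2_W$ along free motions. This use of $G$ is borrowed from correctors in homogenization [13] and from auxiliary functions for time averages [14]. Note that the inequality need not be strict.

A certificate satisfies
$$W\,DF=(0,\gamma'(\sigma))\quad\text{at }\bar x(\gamma(\sigma)). \tag{3}$$
Indeed, $F_p=0$ there by parity, and differentiating $XF=0$ in $p$ gives $F_s=0$. Condition 1 then yields $F_\mu^\top\gamma'=1$. Since $X$ vanishes at a trim, condition 2 yields $|F_\mu|_{W_2}\le1$. Equality in the Cauchy–Schwarz inequality gives (3).

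Next we show that the feedback $\varepsilon WDF$ tracks the trim arc robustly.

**Lemma 6 (Tracking).** Let $(F,G)$ be a certificate. Write the control of an admissible solution as $u=\varepsilon WDF(x)+w$. If $\varepsilon+\|w\|_{L^1}$ is sufficiently small, then
$$\max_{[0,T]}\|x(t)-\bar x(\gamma(\varepsilon t))\|\le C(\varepsilon+\|w\|_{L^1}).$$

*Proof.* Put $r\doteq\|x-\bar x(\gamma(\varepsilon t))\|+\varepsilon$. While $r$ is below a fixed small constant, (3) gives $u=(0,\varepsilon\gamma')+O(\varepsilon r+\|w\|)$. We also have $Dh=O(r)$ and $h_\mu=U_{\mu s}y+O(r^2)$. With $q$ and $K$ evaluated at $\sigma=\varepsilon t$, it follows that
$$\dot h=-\varepsilon q^\top Ky+O(\varepsilon r^2+r\|w\|),\qquad \dot p=-Ky+O(r^2+\|w\|).$$
Moreover, $\frac d{dt}(\mu-\gamma(\varepsilon t))=O(\varepsilon r+\|w\|)$. For a large constant $C_0$, the function
$$\mathcal E\doteq h-\varepsilon q^\top p+\|\mu-\gamma(\varepsilon t)\|^2+C_0\varepsilon^2$$
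is comparable to $r^2$. The terms $\varepsilon q^\top Ky$ cancel in its derivative, so
$$\tfrac d{dt}\sqrt{\mathcal E}\le C\big(\varepsilon\sqrt{\mathcal E}+\|w\|\big).$$
As $\varepsilon T=d$ and $\mathcal E(0)=C_0\varepsilon^2$, Gronwall's lemma gives $r\le C(\varepsilon+\|w\|_{L^1})$. Thus $r$ remains small on all of $[0,T]$. ∎

**Theorem 7.** If a certificate exists on $\mathbb X$, then the trim arc is a turnpike of (OCP), and
$$J^\star_T=\frac{d^2}{2T}+O(T^{-3}). \tag{4}$$

*Proof.* Take a near-optimal solution. By Lemma 4, $2J(u)\le d^2/T+C\varepsilon^3$. Set
$$A\doteq\int_0^T|DF|_W^2\,dt,\qquad B\doteq\int_0^Tu^\top DG\,dt.$$
Since $G$ vanishes at both endpoints, (1) gives $\int XG\,dt=-B$. Condition 2 then implies $A\le T+2B$, and condition 3 implies $|B|\le C\sqrt\varepsilon(\sqrt T+\sqrt A)$. Hence $A\le CT$ and $|B|\le C$.

By (1) and condition 1, $\int u^\top DF\,dt=d$. For $w\doteq u-\varepsilon WDF$ we therefore obtain
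$$\int_0^T|w|_R^2\,dt=2J(u)-2\varepsilon d+\varepsilon^2A\le 2J(u)-\frac{d^2}T+2\varepsilon^2B. \tag{5}$$
Let $\Delta^2\doteq T\int|w|_R^2\,dt$, so that $\int|w|_R\,dt\le\Delta$. By (5), $\Delta\le C\sqrt\varepsilon$. The norms $|\cdot|_R$ and $\|\cdot\|$ are equivalent in the neighborhood where the proof of Lemma 6 operates. So the solution stays within $C(\varepsilon+\Delta)$ of $\bar x(\gamma(\varepsilon t))$.

This improves the bound on $B$. The function $DF^\top WDG$ is odd in $p$, because $W$ is block diagonal. It is thus $O(\varepsilon+\Delta)$ along the solution, and
$$|B|\le\varepsilon\int_0^T|DF^\top WDG|\,dt+\int_0^T|w^\top DG|\,dt\le C(\varepsilon+\Delta).$$
Now (5) gives $\Delta^2\le C\varepsilon^2+C\varepsilon\Delta$, whence $\Delta\le C\varepsilon$. This proves (2) and $|B|\le C\varepsilon$. Finally, the left side of (5) is nonnegative, so $2J(u)\ge d^2/T-C\varepsilon^3$. Together with Lemma 4, this proves (4). ∎

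**Remark 8 (Rate and weights).** The rate in (2) is optimal whenever the two end shapes differ, because $\int_0^Tv_s\,dt$ equals their difference. If $R_2$ is constant, then $F=\gamma'^\top R_2(\mu-\gamma(0))$ and $G=0$ form a certificate on the whole state space. The turnpike can therefore be lost only if the price of torque depends on the shape, as it does for thrust acting at a variable radius. The leading term in (4) has the form known from thermodynamic length [15].

## 4 The role of shape oscillations

Oscillations of the shape take effort to create, but they may lower the average price of torque. We now compare these two effects.

### 4.1 Expansion at a trim

Fix $\mu\in\Omega$ and constants $(\lambda,\psi)\in\mathbb R^k\times\mathbb R$. Then
$$N\doteq|D(\lambda^\top\mu+\psi h)|_W^2=\psi^2|v_s|^2_{W_1(s)}+\Phi(s),$$
$$\Phi(s)\doteq\big|\lambda+\psi\big(M_{22}^{-1}(s)-M_{22}^{-1}(\bar s)\big)\mu\big|^2_{W_2(s)}.$$
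With $b\doteq K^{-1}\Phi_s(\bar s)$, the term $X(b^\top p)=-b^\top H_s$ removes the linear part of $N$:
$$N+X(b^\top p)=|\lambda|^2_{g^{-1}}+Q(\xi)+O(\|\xi\|^3), \tag{6}$$
$$Q\doteq\psi^2|v_s|_{W_1}^2+\tfrac12v_s^\top(\partial_bM_{11})v_s+\tfrac12\Phi_{ss}[y,y]-\tfrac12U_{sss}[b,y,y].$$
Here $\partial_b$ is the derivative in direction $b$. All coefficients of $Q$, including that in $v_s=M_{11}^{-1}p$, are evaluated at $\bar s$.

A *mode* with frequency $\nu>0$ is a vector $e$ with $Ke=\nu^2M_{11}e$ and $|e|_{M_{11}}=1$. The linear oscillation $y=\sqrt2\,\nu^{-1}e\cos\nu t$ has energy one. The mean of $Q$ along it is
$$\mathcal R_e(\lambda,\psi)\doteq\psi^2|e|^2_{W_1}+\tfrac12e^\top(\partial_bM_{11})e+\frac{\Phi_{ss}[e,e]-U_{sss}[b,e,e]}{2\nu^2}. \tag{7}$$
This is a quadratic form in $(\lambda,\psi)$. At $\mu=\gamma(\sigma)$ we write
$$\mathcal R_e(g\gamma',\psi)=a_0+2a_1\psi+a_2\psi^2.$$
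We have $a_2>0$. Indeed, for $\lambda=0$ the function $\Phi$ has a minimum at $\bar s$, so that $b=0$ and $\Phi_{ss}\ge0$.

### 4.2 Sufficient conditions for the turnpike

**Theorem 9.** Let $\gamma(d)$ not be conjugate to $\gamma(0)$ along $\gamma$, which is automatic for $k=1$. Suppose that a smooth function $\psi:[0,d]\to\mathbb R$ satisfies
$$2\psi'+a_0+2a_1\psi+a_2\psi^2<0 \tag{8}$$
for every $\sigma\in[0,d]$ and every mode at $\gamma(\sigma)$. Then a certificate exists on every sufficiently small neighborhood $\mathbb X$ of the trim arc.

*Proof.* For small $\delta>0$, the point $\gamma(-\delta)$ has no conjugate point on $(-\delta,d]$. Its geodesic polar radius, minus $\delta$, is a smooth function $f$ near $\gamma([0,d])$ with $|df|_{g^{-1}}=1$ and $f(\gamma(\sigma))=\sigma$. Extend $\psi$ smoothly and put
$$F\doteq f(\mu)+\psi(f(\mu))\,h.$$
This is a first integral, even in $p$. Apply (6) at each $\mu$ with the constants $\lambda=df(\mu)$ and $\psi(f(\mu))$. Then $DF$ differs from the gradient that defines $N$ by $(0,h\psi'\lambda)$. Hence
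$$|DF|_W^2+X(b^\top p)=1+P(\xi)+O(\|\xi\|^3),\qquad P\doteq2\psi'h_2+Q, \tag{9}$$
where $h_2$ is the quadratic part of $h$.

Fix $\mu$ on $\gamma$, and let $\varphi_t$ be the flow of the linearization $X_0$ of $X$ in $\xi$. Each of its solutions is a sum of multiples of $e\cos\nu t$ and $e\sin\nu t$, with one term of each kind per distinct frequency. Since $P$ has no mixed terms in $y$ and $p$, all cross terms average to zero. By (8), the time average of $P$ is negative on every nonzero solution.

For large $\tau$, put $Z\doteq\int_0^\tau(1-t/\tau)\,P\circ\varphi_t\,dt$. Then the quadratic form
$$P+X_0Z=\frac1\tau\int_0^\tau P\circ\varphi_t\,dt$$
is negative definite. Negativity of $P+X_0Z$ is open in $\mu$ and convex in $Z$. A partition of unity in $\mu$ thus gives a smooth family of such forms $Z$ near $\gamma([0,d])$.

Since $X\mu=0$, equation (9) shows that $G=\frac12(b^\top p+Z)$ satisfies condition 2 near the arc. The field $X$ reverses parity in $p$. Averaging condition 2 at $p$ and $-p$ therefore shows that the odd part of $G$ satisfies it as well. Condition 3 holds on a relatively compact neighborhood. ∎

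**Corollary 10 (Short transfers).** For every $\mu^0\in\Omega$ there is $d_0>0$ such that, if $\gamma(0)=\mu^0$ and $d<d_0$, then (2) and (4) hold with $\mathbb X$ the whole state space.

*Proof.* In the preceding construction, $f$ can be chosen on a fixed neighborhood of $\mu^0$, depending smoothly on the unit vector $\gamma'(0)$. Take $\psi(\sigma)=-C_1\sigma$. For large $C_1$, the form $P$ is negative definite at $\mu^0$ for all directions. With $Z=0$, conditions 2–4 then hold on one small ball $\mathbb X_0$ about $\bar x(\mu^0)$, independent of the direction. This gives a certificate on $\mathbb X_0$ for all small $d$.

The first integral $h+\|\mu-\mu^0\|^2$ has a positive minimum on $\partial\mathbb X_0$. By (1) and the Cauchy–Schwarz inequality, leaving $\mathbb X_0$ costs at least $c_0/T$, with $c_0>0$ independent of $\gamma$. If $d^2<2c_0$, Lemma 4 confines near-optimal solutions to $\mathbb X_0$ for large $T$. Theorem 7 applies there. ∎

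### 4.3 Loss of the turnpike

Let $e(\sigma)$ be a mode depending smoothly on $\sigma\in[0,d]$. Its *index form* is
$$\mathcal I(z)\doteq\int_0^d\left(\frac{(2z'-a_1z)^2}{a_2}-a_0z^2\right)d\sigma.$$
Let $\Lambda$ be the lowest eigenvalue of this form under the conditions $z(0)=z(d)=0$. We call the mode *nonresonant* if, for every $\sigma$, none of the other $n-1$ frequencies is an integer multiple of its frequency.

**Theorem 11.** Suppose that $\Lambda<0$ for a nonresonant mode. Then, for every $\mathbb X$,
$$\limsup_{T\to\infty}2TJ_T^\star<d^2. \tag{10}$$
Suppose in addition that one of the following holds:

- the closed $g$-ball of radius $d$ about $\gamma(0)$ or $\gamma(d)$ is compact;
- the momenta occurring in $\mathbb X$ lie in a compact subset of $\Omega$.

Then there is $c>0$ such that, for large $T$, every near-optimal solution has $\|v_s(t)\|\ge c$ on a set of measure at least $cT$.

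*Proof. Step 1: a path of periodic orbits.* Rescale $\xi=\alpha\tilde\xi$. On the level $\{\mu=\gamma(\sigma),\,h=\alpha^2\}$, the Poincaré map near the mode depends smoothly on $(\sigma,\alpha)$, up to $\alpha=0$. At $\alpha=0$ it has a fixed point with multipliers $\exp(\pm2\pi i\nu_j/\nu)\ne1$, where $\nu_j$ are the other frequencies. As in Lyapunov's center theorem [16], the implicit function theorem gives a smooth family of periodic orbits with $h=\alpha^2$, for small $\alpha\ge0$. Their Poincaré maps have no multiplier one.

Let $\langle\cdot\rangle$ be the time average on such an orbit, and let $\mathcal G$ be the matrix of the form $(\lambda,\psi)\mapsto\langle N\rangle$. By (6),
$$\langle N\rangle=|\lambda|^2_{g^{-1}}+\alpha^2\mathcal R_e(\lambda,\psi)+O(\alpha^3)\|(\lambda,\psi)\|^2.$$
Let $z\ge0$ be a first eigenfunction of $\mathcal I$. Put $\alpha(\sigma)=\kappa(z(\sigma)+\delta)$ with small $\kappa,\delta>0$. The first integrals $I=(\mu,h)$ then follow the path $I(\sigma)=(\gamma,\alpha^2)$, and
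$$I'^\top\mathcal G^{-1}I'=\max_{\lambda,\psi}\big\{2\lambda^\top\gamma'+4\alpha\alpha'\psi-\langle N\rangle\big\}.$$
In the variables $(\lambda,\tilde\psi)$ with $\tilde\psi=\alpha\psi$, the matrix of $\langle N\rangle$ is $\operatorname{diag}(g^{-1},a_2)+O(\kappa)$. So it is positive definite, and the maximizer is $(g\gamma',0)+O(\kappa)$. In this range the expression to be maximized equals
$$1-|\lambda-g\gamma'|^2_{g^{-1}}+4\alpha'\tilde\psi-a_0\alpha^2-2a_1\alpha\tilde\psi-a_2\tilde\psi^2+O(\kappa^3).$$
Consequently, uniformly in $\delta\in(0,1]$,
$$\mathcal A\doteq\int_0^dI'^\top\mathcal G^{-1}I'\,d\sigma=d+\kappa^2\mathcal I(z+\delta)+O(\kappa^3).$$
Fix $\kappa$ so small that the orbits lie in $\mathbb X$ and that $\mathcal A\le d_1<d$ for all small $\delta$, with $d_1$ independent of $\delta$.

*Step 2: following the path.* Fix $\delta$. Parametrize the orbits as $\mathcal X(\phi,\sigma)$, $2\pi$-periodic in $\phi$, with $\tilde\nu(\sigma)\partial_\phi\mathcal X=X(\mathcal X)$. Put $(\lambda,\psi)=\mathcal G^{-1}I'$, and let $\hat u$ be $WD(\lambda^\top\mu+\psi h)$ evaluated at $\mathcal X$. Then $\langle|\hat u|_R^2\rangle=I'^\top\mathcal G^{-1}I'$. The residual $r\doteq(0,\hat u)-\partial_\sigma\mathcal X$ satisfies $\langle dI\,r\rangle=\mathcal G(\lambda,\psi)-I'=0$.

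We claim that
$$\tilde\nu\,\partial_\phi Y-X'(\mathcal X)Y+\nu_*\,\partial_\phi\mathcal X=r \tag{11}$$
has a smooth solution $Y(\phi,\sigma)$, $\nu_*(\sigma)$ with $Y$ periodic in $\phi$. Every solution obeys $\tilde\nu\,\partial_\phi(dI\,Y)=dI\,r$. Hence $Y(2\pi)-Y(0)\in\ker dI$. Choose $Y(0)$ in a complement of $\partial_\phi\mathcal X$ within $\ker dI$. The affine map $(Y(0),\nu_*)\mapsto Y(2\pi)-Y(0)$ is a bijection onto $\ker dI$. Indeed, $\nu_*$ shifts its value along $\partial_\phi\mathcal X$, and the Poincaré map has no multiplier one. This proves the claim.

Let $\varepsilon_1\doteq d/((1-2\delta)T)$, $\sigma=\varepsilon_1t$ and $\dot\phi=\tilde\nu+\varepsilon_1\nu_*$. By (11), the curve $\mathcal X+\varepsilon_1Y$ solves (H) with $u=\varepsilon_1\hat u$, up to an error that is $O(T^{-2})$ together with its time derivative. Replacing $p$ by $M_{11}(s)\dot s$ gives an exact solution with control $\varepsilon_1\hat u+O(T^{-2})$. Averaging over $\phi$ shows that its cost is $\varepsilon_1\mathcal A/2+O(T^{-2})$.

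We cut off the term $\varepsilon_1Y$ in $(s,\mu)$ on the first and last unit time intervals. This costs $O(T^{-2})$ and places both ends exactly on the periodic orbits.

*Step 3: joining the trims.* The two end orbits have $\alpha=\kappa\delta$. Keep $\mu$ fixed, and let $s$ follow the smooth family of Step 1 at its current frequency. Vary $\alpha$ between $0$ and $\kappa\delta$ by a smooth step of duration $\delta T$. The force required is $O(|\dot\alpha|+|\ddot\alpha|)$. For $T\ge1/\delta$ this is at most $C/T$, with $C$ independent of $\delta$. Concatenating the three pieces gives
$$\limsup_{T\to\infty}2TJ^\star_T\le\frac{d\,d_1}{1-2\delta}+C\delta.$$
For small $\delta$ this proves (10).

*Step 4: near-optimal solutions oscillate.* By (10), they satisfy $2TJ(u)\le d_2^2$ for some $d_2<d$ and all large $T$. Let $\mathcal B$ be the compact set in the hypothesis. If it is the ball about $\gamma(d)$, read the following argument backwards in time.

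Consider the compact tube about $\bar x(\mathcal B)$ given by $\mu\in\mathcal B$ and $h\le h_0$. There $|\dot\mu|_g\le(1+C\sqrt{h_0})|u|_R$. For small $h_0$, the momentum therefore travels a $g$-length less than $d$ while the solution stays in the tube. It can neither reach the other endpoint nor leave $\mathcal B$. So $h$ must reach $h_0$.

Let $[t_1,t_2]$ be a time interval in the tube on which $h$ passes from $h_0/2$ to $h_0$ and stays between these values. Then
$$h_0/2\le C\int_{t_1}^{t_2}\|u\|\,dt\le C\sqrt{(t_2-t_1)/T},$$
so $t_2-t_1\ge cT$. For small $h_0$, Assumption 1 gives in the tube
$$\tfrac d{dt}(y^\top p)\le C\|v_s\|^2-ch+C\|u\|.$$
Integration yields $\int_{t_1}^{t_2}\|v_s\|^2dt\ge cT-C$. Since $v_s$ is bounded in the tube, the assertion follows. ∎

For one shape variable, Theorems 9 and 11 match.

**Corollary 12 (One shape variable).** Let $n=1$, let $\gamma(d)$ not be conjugate to $\gamma(0)$, and let $\mathbb X$ be a sufficiently small neighborhood of the trim arc. If $\Lambda>0$, the arc is a turnpike and (4) holds. If $\Lambda<0$, both conclusions of Theorem 11 hold.

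*Proof.* Up to sign there is one mode, and it is nonresonant. This settles the case $\Lambda<0$. If $0<\delta<\Lambda$, the index form stays positive definite when $a_0$ is replaced by $a_0+\delta$. Its Jacobi equation then has a solution $z$ without zeros on $[0,d]$, see [17, Ch. XI]. The function $\psi=(2z'-a_1z)/(a_2z)$ makes the left side of (8) equal to $-\delta$. Theorems 9 and 7 apply. ∎

## 5 Central forces and the Kepler problem

Consider a unit mass in the plane, with radius $s>0$ and
$$H=\frac{p^2}2+\frac{\mu^2}{2s^2}+V(s),\qquad |u|_R^2=\frac{u_s^2}{\rho}+\frac{u_\theta^2}{s^2},\qquad\rho>0.$$
The radial and transverse thrusts are $u_s$ and $u_\theta/s$, so $\rho=1$ is the isotropic cost. We assume that
$$\omega^2\doteq V'/s>0,\qquad \nu^2\doteq V''+3V'/s>0\qquad\forall s>0.$$
The circular orbits with $\mu>0$ then form a stable branch, with arc length $d\sigma=|d\mu|/\bar s$. All transfers below join two orbits of this branch. Unless stated otherwise, $\mathbb X$ is the whole state space. In particular, competitors may pass arbitrarily close to the center or reach escape energy.

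Certificates will be extended by a cutoff. Let $\chi$ be smooth with $0\le\chi'\le1$, and let $\chi'=1$ near the values of $F$ on the arc. The pair
$$\tilde F=\pm\chi(F)+\text{const},\qquad\tilde G=\chi'(F)^2G \tag{12}$$
inherits the identity $XF=0$ and conditions 2 and 4. It satisfies condition 3 provided that, on the set where $F\in\operatorname{supp}\chi'$, the function $G$ is bounded and $(F,G)$ satisfies condition 3.

### 5.1 A criterion in terms of the apsidal angle

The apsidal angle of nearly circular orbits is $\pi\omega/\nu$.

**Proposition 13.** Let $\rho\le1$, and let $\omega/\nu$ be nondecreasing in $s$. Then (2) and (4) hold for every pair of radii.

*Proof.* The circular orbit of radius $s$ has energy $E(s)=V+sV'/2$, and $E'=s\nu^2/2>0$. Write its kinetic energy as $sV'/2=\mathsf k(E(s))$. Since $\mathsf k'=1-2\omega^2/\nu^2$ is nonincreasing, $\mathsf k$ is concave. The virial identity reads
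$$\tfrac12X(sp)=H-E(s)=(H-V)-\mathsf k(E(s)).$$
For $H$ in the range of $E$, concavity thus gives
$$H-V\le\mathsf k(H)+\tfrac12\big(1-\mathsf k'(H)\big)X(sp).$$
As $|DH|_W^2\le2(H-V)$, condition 2 holds for
$$F=\int^H\frac{dE}{\sqrt{2\mathsf k(E)}},\qquad G=-\frac{1-\mathsf k'(H)}{4\mathsf k(H)}\,sp.$$
The parities are correct, and on the branch $dF=\omega\,d\mu/(\omega\bar s)=d\mu/\bar s$.

If $H\le E(s_*)$, then $\frac12s^2p^2\le s^2(E(s_*)-V(s))$. The right side has derivative $2s(E(s_*)-E(s))$. So it is maximal at $s_*$ and tends to $-\infty$ as $s\to\infty$. Hence $s$ and $sp$ are bounded. It follows that $G$ is bounded and condition 3 holds when $H$ lies in a compact part of the range of $E$.

Choose $\chi'$ compactly supported in the range of $F$. Then (12) extends by constants to a global certificate, and Theorem 7 applies. ∎

The proposition covers the power laws $V=s^a/a$ with $a>-2$, $a\neq0$, and the logarithmic potential. It also covers the Plummer potential $V=-(1+s^2)^{-1/2}$, for which $\omega^2/\nu^2=(1+s^2)/(4+s^2)$.

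### 5.2 The sharp weight for the Kepler problem

We first compute the index form for $V=-1/s-\beta/(2s^2)$ with $\beta\ge0$. Here $\bar s=\mu^2-\beta$, $\nu^2=\bar s^{-3}$ and $U_{sss}=-6\bar s^{-4}$. The form does not depend on the orientation of $\gamma$, so let $\mu$ increase. Then $g\gamma'=1/\bar s$ and
$$\Phi(s)=\Big(\big(1-\tfrac{\mu\psi}{\bar s}\big)\tfrac s{\bar s}+\tfrac{\mu\psi}{s}\Big)^2.$$
Formula (7) gives $a_0=7\bar s$, $a_1=-7\mu$ and $a_2=\rho+4\mu^2/\bar s$. With $\tau=\ln\bar s$ we have $d\sigma=d\tau/(2\mu)$, and
$$\mathcal I(z)=\int\left(\frac{\mu^2(4z_\tau+7z)^2}{\rho\bar s+4\mu^2}-7z^2\right)\frac{\bar s}{2\mu}\,d\tau. \tag{13}$$
The center is at infinite $g$-distance. Hence the ball of radius $d$ about the inner orbit is compact, as Theorem 11 requires.

**Theorem 14 (Kepler problem).** Let $V=-1/s$, and let $s_0\ne s_1$ be the end radii, so that $d=|s_0^{-1/2}-s_1^{-1/2}|$.

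1. If $\rho\le8/7$, then (2) and (4) hold.
2. If $(7\rho-8)\ln^2(s_1/s_0)<16\pi^2$, then (2) and (4) hold when $\mathbb X$ is a sufficiently small neighborhood of the trim arc.
3. If $(7\rho-8)\ln^2(s_1/s_0)>16\pi^2$, then (10) holds. For large $T$, every near-optimal solution has radial speed at least $c$ on a set of measure at least $cT$.

In particular, the circular orbits are a turnpike for all pairs of radii if and only if $\rho\le8/7$.

*Proof.* For $\beta=0$, the substitution $z=e^{-\tau/4}\tilde z$ turns (13) into
$$\mathcal I=\frac1{2(\rho+4)}\int\big(16\tilde z_\tau^2-(7\rho-8)\tilde z^2\big)\,d\tau.$$
Assertions 2 and 3 follow from Wirtinger's inequality, Corollary 12 and Theorem 11.

For assertion 1 we construct a global certificate. On $\{H<0\}$ put
$$v=\sqrt{-2H},\qquad\eta=\mu v,\qquad r=v^2s,\qquad\zeta=vsp.$$
These satisfy $(1-r)^2+\zeta^2+\eta^2=1$. Both $v$ and $\eta$ are first integrals. On this sphere $X=(v^3/r)\,\partial_\phi$, where the eccentric anomaly $\phi$ is the polar angle of $(1-r,\zeta)$. We take
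$$F=\frac{v\,(5+\eta)}6.$$
On the branch $\eta=1$, so $F=1/\mu$ is an arc length parameter there.

With $m\doteq5+2\eta$ we have
$$6F_p=-\frac{mp}v,\qquad 6sF_\mu=r-\frac{m\eta}r,\qquad \frac{p^2}{v^2}=\frac2r-1-\frac{\eta^2}{r^2}.$$
Let $\vartheta(\eta)\in[0,1]$ be smooth, zero for $\eta\le1/8$ and one for $\eta\ge1/4$. Since $|DF|_W^2\le\frac87F_p^2+s^2F_\mu^2$, we get
$$36\,r\,|DF|_W^2\le\Pi\doteq\tfrac87m^2(2-r)-\frac{\vartheta m^2\eta^2}{7r}-2m\eta r+r^3.$$
The function $\Pi$ is smooth on the sphere, because $r$ vanishes only at a point with $\eta=0$.

The $\phi$-means of $r$ and $r^3$ are $1$ and $(5-3\eta^2)/2$. For $\eta>0$, the mean of $1/r$ is $1/\eta$. Hence the mean $\bar\Pi(\eta)$ of $\Pi$ satisfies
$$36-\bar\Pi=\frac{(1-\eta)(17-3\eta)}2-\frac{m^2(1-\vartheta\eta)}7.$$
For $\eta\le1/4$ this is at least $\frac{195}{32}-\frac{121}{28}>0$. For $\eta\ge1/4$ it equals
$$\frac{(1-\eta)^2(69+8\eta)}{14}\ge0.$$

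The function $\Theta\doteq r\bar\Pi-\Pi$ has zero $\phi$-mean and is even in $\zeta$. Thus
$$\Gamma(\phi,\eta)\doteq\frac1{2\pi}\int_0^{2\pi}t\,\Theta(\phi+t,\eta)\,dt$$
is smooth on the sphere and solves $\partial_\phi\Gamma=\Theta$. We replace it by its odd part in $\zeta$, which solves the same equation. With $G\doteq\Gamma/(72v^3)$ we obtain
$$|DF|_W^2+2XG\le\frac{\Pi+\Theta}{36r}=\frac{\bar\Pi}{36}\le1.$$

It remains to check the growth condition. We have $2v/3\le F\le v$. If $F$ lies in a compact subset of $(0,\infty)$, then $v$, $1/v$, $s$, $sp$, $\mu$ and $G$ are bounded. Since $|D\mu|_W=s$ and $|D(sp)|_W=\sqrt\rho\,s$, it follows that $|DG|_W\le C(1+|DH|_W)$. Moreover, $6DF=-(m/v)DH+v^2D\mu$ with $m\ge3$, so $|DH|_W\le C(1+|DF|_W)$.

Choose $\chi'$ compactly supported in $(0,\infty)$. Then (12) extends by constants to $\{H\ge0\}$ and is a global certificate. Theorem 7 proves assertion 1. ∎

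For example, for $\rho=10$ the turnpike is lost once the ratio of the radii exceeds $e^{4\pi/\sqrt{62}}\approx4.93$.

**Remark 15 (Failure for the isotropic cost).** The monotonicity assumption in Proposition 13 cannot be dropped. Take $\rho=1$ and $\beta>0$, which is Manev's potential, and let both radii tend to zero with a fixed ratio. Then $\mu^2\to\beta$. For $z=e^{-\tau/2}\tilde z$, and after translating $\tau$, the form (13) converges to a positive multiple of $\int(16\tilde z_\tau^2-3\tilde z^2)\,d\tau$. By Theorem 11, the turnpike fails for every fixed ratio above $e^{4\pi/\sqrt3}$ once the radii are small enough.

## 6 Conclusions and Outlook

For fully actuated systems with block-diagonal data, a branch of stable trims can be a turnpike for transfers between its points although the cost does not penalize leaving it. A first integral forces every near-optimal control to be close to one feedback, and that feedback tracks the branch. This always happens for short transfers. For longer ones, shape oscillations can lower the cost at leading order. The results concern endpoints on the branch and do not assert that it attracts other initial states.

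Three cases remain open. The first is the borderline $\Lambda=0$. The second arises for several shape variables: Theorem 9 needs one function $\psi$ for all modes, whereas Theorem 11 tests each mode separately. The third is the Kepler problem with $\rho>8/7$, where we have not shown that the turnpike persists without state constraints all the way up to the critical ratio of radii.
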